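# The Price of Confining Gaussian Processes to a Sobolev RKHS When the Design Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Tan and Mukherjee introduced integral Gaussian processes (IGPs) as priors whose sample paths lie in a given reproducing kernel Hilbert space (RKHS). We determine the cost of this property in regression with Gaussian noise, when the RKHS is a Sobolev space $H^s([0,1]^d)$ with $s>d/2$ and the prior depends on neither the input distribution nor the sample.

A Gaussian prior with paths in $H^\alpha$ can have squared error risk $O(n^{-\rho})$ on the RKHS unit ball, under all input distributions, if and only if $\rho\le 2s/(2s+d)$ and $\rho<(2s-d)/(2\alpha)$. Confinement to the RKHS therefore costs a polynomial factor, and the minimax rate is attainable exactly when $\alpha<s-d^2/(4s)$. The optimal priors are Gaussian series in sign patterns of wavelets. We also find the exact trade-off for input densities bounded in $L^q$, and give a version of the lower bound for priors tuned to the sample size.

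## 1 Introduction

A Gaussian process (GP) with covariance kernel $\kappa$ assigns probability zero to the RKHS $\mathcal H_\kappa$ whenever that space is infinite dimensional (Driscoll, 1973). The standard GP prior thus cannot express the belief that a regression function lies in $\mathcal H_\kappa$. Building on Pillai et al. (2007), Tan and Mukherjee (2018) addressed this with the IGP
$$G=\mathscr K^p\nu,\qquad 1/2\le p\le1 .$$
Here $\mathscr K$ is the integral operator of $\kappa$ with respect to a base measure $\mu$, and $\nu$ is a GP with paths in $L^2(\mu)$. Lowering $p$ enlarges the set of functions that can be realized. We ask how well any choice of $p$, $\mu$ and $\nu$, or any other Gaussian prior on $\mathcal H_\kappa$, can learn the functions in $\mathcal H_\kappa$.

Consider the model
$$y_i=f(x_i)+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$
The inputs are drawn independently from a *design* $P$ on $\mathcal X=[0,1]^d$, and the errors are independent $\mathcal N(0,\sigma^2)$ with $\sigma>0$ known. If $\mathcal H_\kappa$ is a Sobolev space of order $s>d/2$, the minimax squared error on its unit ball is of order $n^{-\rho_*}$, where
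$$\rho_*=\frac{2s}{2s+d}.$$

The closest earlier result is due to Zhao (2000). She showed that in the Gaussian sequence model, Gaussian priors on the Sobolev space miss this rate, while hierarchical mixtures attain it. Li and Zhao (2002) treated estimation at a point. Zhao's obstruction leaves the best exponent unchanged: a series prior of smoothness $\alpha>s$ has exponent $2s/(2\alpha+d)$ (see Castillo, 2008), which tends to $\rho_*$ as $\alpha\downarrow s$.

For Matérn priors in model (1), van der Vaart and van Zanten (2011) obtain the same exponent for arbitrary designs, provided that $f$ is also Hölder of order $s$. That proviso can be dropped when the design density is bounded above and below (Fischer and Steinwart, 2020; Rosa, 2025). Polynomial lower bounds for all Gaussian priors are known for classes on which linear estimators are suboptimal (Giordano et al., 2022; Agapiou and Wang, 2024). A Sobolev RKHS ball is not such a class.

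These results suggest that confinement is almost free. We show that this fails as soon as the design is unknown and its density may be unbounded. There are three contributions.

1. We characterize the pairs of path smoothness and convergence rate that one Gaussian prior can attain over all design densities in a ball of $L^q$. Confinement lowers the best exponent to $(2s-d/q)/(2s+d-d/q)$. The lower bound allows any mean and covariance, and holds for a single design and a single regression function.

2. We prove a finite-sample inequality between worst-case risk and the roughness of posterior draws. Suppose that design-independent Gaussian priors, tuned to $n$ in any way, are minimax for all designs. Then the expected squared $H^s$ norm of their posterior draws grows at least like $n^{d^2/(4s^2-d^2)}$ under the uniform design. This exponent is sharp.

3. We construct priors that attain these bounds. In particular, one fixed Gaussian prior is minimax on the Sobolev ball for every design, with no Hölder assumption and no logarithmic loss. No fixed Matérn prior has this property. The construction adapts the method of Kashin (1977) for widths of Sobolev classes.

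The lower bounds do not cover priors that depend on the design or the data, such as the finite-sample IGP of Tan and Mukherjee. In fact, we show that an IGP built from the true design loses at most a logarithmic factor.

### 1.1 Outline of the Paper

Section 2 states the results, with examples, and defines the new priors. Section 3 collects the background and gives the proofs. Section 4 concludes.

### 1.2 Notation

Vectors and matrices are bold, and $|\cdot|_\gamma$ is the $\ell^\gamma$ norm. We write $\|\cdot\|_\gamma$ for the Lebesgue $L^\gamma(\mathcal X)$ norm and $\|\cdot\|_P$ for the $L^2(P)$ norm. The space $H^\alpha$ consists of the restrictions to $\mathcal X$ of functions in $H^\alpha(\mathbb R^d)$, and its norm is $+\infty$ on other functions. The unit ball of $\mathcal H_\kappa$ is $\mathcal B$.

Positive constants $c,C$ may change from line to line and depend on $\kappa,s,d,q,\alpha,\rho,\sigma$. They do not depend on $n$, $f$, the design or the prior unless we say so.

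## 2 Gaussian Priors for an Unknown Design

We assume the following throughout.

**Condition 1.** For some $s>d/2$, the space $\mathcal H_\kappa$ is, up to equivalence of norms, a closed subspace of $H^s$. It contains every $H^s$ function with compact support in $(0,1)^d$.

This covers Matérn kernels and the Brownian bridge kernel. It excludes the squared exponential kernel.

A *Gaussian prior* is a Gaussian random element $G$ of $C(\mathcal X)$, with any mean and covariance. Let $\hat f$ be the posterior mean and $f^*$ a posterior draw. With data generated from (1), define
$$r_n(G,P,f)=\mathbb E\|\hat f-f\|_P^2,\qquad R_n(G,P,f)=\mathbb E\|f^*-f\|_P^2 .$$
Then $r_n\le R_n$. Our theorems bound $r_n$ from below and $R_n$ from above.

Let $\mathcal P_1$ be the set of all Borel probability measures on $\mathcal X$. For $1<q\le\infty$, let $\mathcal P_q$ consist of those with a density of $L^q$ norm at most 2. Put
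$$u=2s-d/q,\qquad v=d-d/q,$$
so that $u-v=2s-d>0$.

### 2.1 Characterizing the Attainable Rates

**Theorem 1.** *Let $1\le q\le\infty$ and $\alpha,\rho>0$. The following are equivalent.*

*(a) Some Gaussian prior with $\mathbb P(G\in H^\alpha)=1$ satisfies*
$$\sup_{P\in\mathcal P_q}\ \sup_{f\in\mathcal B}R_n(G,P,f)=O(n^{-\rho}).$$

*(b) Some Gaussian prior with $\mathbb P(G\in H^\alpha)=1$ satisfies $r_n(G,P,f)=O(n^{-\rho})$ for each fixed $f\in\mathcal B$ and each fixed $P\in\mathcal P_q$ with density at least $1/2$. The implied constants may depend on $f$ and $P$.*

*(c) The exponents satisfy*
$$\rho\le\frac{2s}{2s+d}\qquad\text{and}\qquad \rho<\frac{u}{2\alpha+v}=\frac{2s-d/q}{2\alpha+d-d/q}.$$

Taking $\rho=\rho_*$ shows that the minimax rate is compatible with paths in $H^\alpha$ exactly when
$$\alpha<s-\frac{d^2}{4sq}. \tag{2}$$
For $q=\infty$ this is a random design counterpart of Zhao's theorem. For every finite $q$, the paths must fall short of the RKHS by a fixed positive amount of smoothness.

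Taking $\alpha=s$ gives the limit for all IGPs confined to $\mathcal H_\kappa$ whose $p$, $\mu$ and $\nu$ are fixed in advance. We give two examples with $q=1$.

**Matérn Kernels.** Here $\mathcal H_\kappa=H^s$. Every such IGP fails to have risk $O(n^{-(2s-d)/(2s)})$ for some design and some $f\in\mathcal B$. As $s\downarrow d/2$ this exponent tends to zero, whereas $\rho_*\to1/2$. Every smaller exponent is attained by an IGP. Indeed, with Lebesgue base measure, any Gaussian prior on $\mathcal H_\kappa$ equals $\mathscr K^{1/2}\nu$ for $\nu=\mathscr K^{-1/2}G$.

**Brownian Bridge.** Here $s=d=1$, and the minimax rate is $n^{-2/3}$. No fixed confined Gaussian prior attains $n^{-1/2}$ for all designs. With Lebesgue base measure, IGP paths are sine series whose coefficients satisfy $\sum_j j^{4p}w_j^2<\infty$. They lie in $H^{2p}$, so $\rho<1/(4p)$ whatever $\nu$ is. In the range $p>3/4$ singled out by Tan and Mukherjee, this is less than half the minimax exponent.

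### 2.2 A Finite-Sample Bound

A prior that changes with $n$ can be confined trivially, by truncating a series. The relevant question is then how large its posterior draws are. Define
$$S_n^\alpha(G)=\mathbb E\|f^*-\hat f\|_{H^\alpha}^2\qquad\text{under the uniform design.}$$
This quantity does not depend on $f$, and it is at most $\mathbb E\|f^*\|_{H^\alpha}^2$.

**Theorem 2.** *Let $1\le q\le\infty$ and $\alpha>0$. There are $c,r_0>0$ such that the following holds for every $n\ge1$, every Gaussian prior $G$ and every $r\in(0,r_0]$. If $r_n(G,P,f)\le r$ for all $P\in\mathcal P_q$ and $f\in\mathcal B$, then*
$$S_n^\alpha(G)\ \ge\ \frac{c}{n}\,r^{-(2\alpha+v)/u}.$$

For $q=1$, $\alpha=s$ and $r=Cn^{-\rho_*}$, the right side is of order $n^{d^2/(4s^2-d^2)}$. Robustness to the design forces posterior draws out of every RKHS ball in mean square, even when the actual design is uniform and $f=0$.

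### 2.3 A Prior Built from Sign Patterns

The lower bounds arise because a design can concentrate on the support of one wavelet. The prior must therefore give every wavelet coefficient a large variance. If the coefficients are independent, too many directions are left to be fitted. We instead supply the required variance with few Gaussian variables, each shared by all wavelets of one level.

Let $\psi_{lk}$ be the wavelets of Section 3.1, scaled to have height of order one. Fix an integer $J_0\ge0$ such that at most $N_l=2^{ld+J_0}$ wavelets of level $l\ge0$ meet $\mathcal X$. Number them $1,\dots,N_l$, padding the list with zero functions. For $0\le t\le T_l=\lfloor ld/q\rfloor$, set
$$m_{lt}=C_0(1+t)2^{-t}N_l,\qquad \delta_{lt}=2^{-ls+t/2}(1+t)^2 .$$
The constant $C_0$ and fixed sign matrices $\mathbf A_{lt}\in\{\pm1\}^{N_l\times m_{lt}}$ are supplied by Lemma 2 below. For $0<\rho\le\rho_*$, define
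$$G_{q,\rho}=\sum_{l\ge0}\sum_{t=0}^{T_l}\sum_{i=1}^{m_{lt}}\xi_{lti}\,\phi_{lti},\qquad \phi_{lti}=\delta_{lt}^{1/\rho}\sum_{k=1}^{N_l}(\mathbf A_{lt})_{ki}\,\psi_{lk}, \tag{3}$$
where the $\xi_{lti}$ are independent standard normal variables. Let $G^{(n)}_{q,\rho}$ be the finite sum of the terms with $\delta_{lt}>n^{-\rho/2}$.

**Theorem 3.** *Let $1\le q\le\infty$, $0<\rho\le\rho_*$ and $\alpha>0$.*

*(i) The series (3) defines a Gaussian prior. Its paths lie in $H^\alpha$ almost surely if $\rho(2\alpha+v)<u$.*

*(ii) Both $G=G_{q,\rho}$ and $G=G^{(n)}_{q,\rho}$ satisfy $R_n(G,P,f)\le Cn^{-\rho}$ for all $n\ge1$, $P\in\mathcal P_q$ and $f\in\mathcal B$.*

*(iii) If $\rho(2\alpha+v)\ge u$ and $n\ge2$, then*
$$S_n^\alpha(G^{(n)}_{q,\rho})\le Cn^{\rho(2\alpha+v)/u-1}(\log n)^C .$$

Parts (ii) and (iii) show that Theorem 2 is sharp up to logarithms in this range. The minimax prior also satisfies a bound that makes no reference to regression.

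**Theorem 4.** *For all $f\in\mathcal B$ and $0<\varepsilon\le1$,*
$$\mathbb P\big(\|G_{1,\rho_*}-f\|_\infty\le\varepsilon\big)\ge\exp(-C\varepsilon^{-d/s}).$$

The exponent matches the metric entropy of $\mathcal B$ (Birman and Solomyak, 1967). Bounds of this form are the input to the contraction theorems of van der Vaart and van Zanten (2008) for density estimation and classification.

### 2.4 Comparison with Other Priors

The prior (3) cannot be replaced by a Matérn process.

**Proposition 1.** *Let $G$ be a fixed Matérn prior of smoothness $\beta>0$. If $\sup_{P\in\mathcal P_1}\sup_{f\in\mathcal B}R_n(G,P,f)=O(n^{-\rho})$, then*
$$\rho\le\min\Big\{\frac{2s-d}{2\beta},\ \frac{2\beta}{2\beta+d}\Big\}<\rho_* .$$

On the other hand, knowledge of the design removes the polynomial price of confinement.

**Proposition 2.** *For each $P\in\mathcal P_1$ there is an IGP $G_P$, with $p=1/2$, $\mu=P$ and $\nu$ depending on $P$, such that $\mathbb E\|G_P\|^2_{\mathcal H_\kappa}\le C$ and*
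$$\sup_{f\in\mathcal B}R_n(G_P,P,f)\le C\big(n^{-1}\log^2n\big)^{\rho_*}\qquad(n\ge2).$$

## 3 Theoretical Underpinnings and Proofs

We first recall the facts we need about Gaussian posteriors and wavelets. We then prove the lower bounds, analyze the prior (3), and prove the two propositions.

### 3.1 Gaussian Posteriors and Wavelets

Let $\mathbb H$ be the RKHS of the covariance of $G$. The posterior mean is affine in the responses, so $\hat f=L_nf+Z_n$. Here $Z_n$ is the posterior mean obtained from the same inputs and errors when $f=0$, and
$$L_nf=\arg\min_{g\in\mathbb H}\Big\{\sum_{i=1}^n(f-g)(x_i)^2+\sigma^2\|g\|_{\mathbb H}^2\Big\}. \tag{4}$$
The minimum value is $\sigma^2\mathbf f^\top(\mathbf K+\sigma^2\mathbf I)^{-1}\mathbf f$, where $\mathbf f=(f(x_i))_i$ and $\mathbf K$ is the prior covariance matrix at the inputs. Comparison with $g=0$ gives
$$\sigma^2\|L_nf\|_{\mathbb H}^2\le\sum_i f(x_i)^2. \tag{5}$$

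For a continuous linear functional $\Lambda$ on $C(\mathcal X)$,
$$\operatorname{Var}(\Lambda G\mid\text{data})=\min_{\mathbf a\in\mathbb R^n}\Big\{\operatorname{Var}\Big(\Lambda G-\sum_ia_iG(x_i)\Big)+\sigma^2|\mathbf a|_2^2\Big\}. \tag{6}$$
The minimizer consists of the weights of the responses in $\Lambda\hat f$. Let $V_n(\Lambda)$ be the expectation of (6) under the uniform design. For every nonzero $g\in\mathbb H$,
$$\frac{\Lambda(g)^2}{\|g\|_{\mathbb H}^2+n\sigma^{-2}\|g\|_2^2}\le V_n(\Lambda)\le\operatorname{Var}(\Lambda G). \tag{7}$$

The upper bound follows by taking $\mathbf a=\mathbf 0$. For the lower bound, put $\Lambda'(g)=\Lambda(g)-\sum_i a_ig(x_i)$ and recall that $\Lambda'(g)^2\le\|g\|_{\mathbb H}^2\operatorname{Var}(\Lambda'G)$. The Cauchy–Schwarz inequality and (6) give
$$\Lambda(g)^2\le\operatorname{Var}(\Lambda G\mid\text{data})\Big(\|g\|_{\mathbb H}^2+\sigma^{-2}\sum_i g(x_i)^2\Big).$$
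Now divide and apply Jensen's inequality. This is a variant of the learning curve bound of Opper and Vivarelli (1999).

We use tensor product Daubechies wavelets on $\mathbb R^d$, smoother than every Sobolev order in the statement at hand. Scaling functions are included in level 0. The normalization is such that the functions $2^{ld/2}\psi_{lk}$ form an orthonormal basis. Each $\psi_{lk}$ is supported in a cube $Q_{lk}$ whose side is a fixed multiple of $2^{-l}$. With $c_{lk}(g)=2^{ld}\int g\psi_{lk}$, we have (Meyer, 1992)
$$\|g\|_{H^\alpha(\mathbb R^d)}^2\asymp\sum_l2^{l(2\alpha-d)}\sum_kc_{lk}(g)^2, \tag{8}$$
$$\Big\|\sum_kb_k\psi_{lk}\Big\|_\gamma\le C2^{-ld/\gamma}|\mathbf b|_\gamma\qquad(2\le\gamma\le\infty). \tag{9}$$

Call $(l,k)$ *interior* if $Q_{lk}\subset(0,1)^d$. Applying (8) to extensions shows that the sum over interior indices is at most $C\|g\|_{H^\alpha}^2$. For large $l$, any fixed open cube $U\subset\mathcal X$ contains $Q_{lk}$ for at least $c_U2^{ld}$ indices $k$. By Condition 1 and (8), there is $c_0>0$ such that $c_02^{-l(s-d/2)}\psi_{lk}\in\mathcal B$ for all interior indices.

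### 3.2 Proofs of the Lower Bounds

The main step converts accuracy under a concentrated design into posterior variance under the uniform design.

**Lemma 1.** *Let $(l,k)$ be interior. Suppose that $P$ has a density that is at least $1/2$ on $\mathcal X$ and equals a constant $D$ on $Q_{lk}$. If*
$$\sup_{f\in\mathcal B}r_n(G,P,f)\le c_0^2D2^{-2ls}/8,$$
*then $V_n(c_{lk})\ge\sigma^22^{ld}/(26nD)$.*

*Proof.* Put $\theta=c_02^{-l(s-d/2)}$ and $f=\theta\psi_{lk}$, and let
$$\Delta^2=\|f\|_P^2=D\theta^22^{-ld}=c_0^2D2^{-2ls}.$$
By the parallelogram law,
$$\mathbb E\|L_nf-f\|_P^2\le\tfrac12\big[r_n(G,P,f)+r_n(G,P,-f)\big]\le\Delta^2/8 .$$
Together with (5), this gives
$$\mathbb E\Big[\frac{8\|L_nf-f\|_P^2}{\Delta^2}+\frac{\sigma^2\|L_nf\|_{\mathbb H}^2}{n\Delta^2}\Big]\le2 .$$
Hence some realization $g$ of $L_nf$ satisfies $\|g-f\|_P\le\Delta/2$ and $\sigma^2\|g\|_{\mathbb H}^2\le2n\Delta^2$.

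Since the density equals $D$ on $Q_{lk}$,
$$|c_{lk}(g-f)|\le2^{ld/2}D^{-1/2}\|g-f\|_P\le\theta/2,$$
so $c_{lk}(g)\ge\theta/2$. Since the density is at least $1/2$, we also have $\|g\|_2^2\le2\|g\|_P^2\le9\Delta^2/2$. Inserting this $g$ in (7) yields
$$V_n(c_{lk})\ge\frac{\sigma^2\theta^2}{26n\Delta^2}=\frac{\sigma^22^{ld}}{26nD}.\qquad\square$$

**Proof of Theorem 2.** For an interior cube $Q=Q_{lk}$, consider the density $b+\frac12|Q|^{-1/q}1_Q$, where $b\in[1/2,1]$ makes the total mass one. Its $L^q$ norm is at most $3/2$, and its value on $Q$ is $D\asymp2^{ld/q}$.

Thus, for some constant $c_1>0$, Lemma 1 applies to every interior index of level $l$ whenever $r\le c_12^{-lu}$. It gives $V_n(c_{lk})\ge c2^{lv}/n$.

Take the largest such $l$, so that $2^l\ge cr^{-1/u}$. If $r_0$ is small enough, this level has at least $c2^{ld}$ interior indices. By (8),
$$S_n^\alpha(G)\ge c\,2^{l(2\alpha-d)}\sum_{k\text{ interior}}V_n(c_{lk})\ge\frac cn\,2^{l(2\alpha+v)}\ge\frac cn\,r^{-(2\alpha+v)/u}.\qquad\square$$

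**Proof of Theorem 1.** Clearly (a) implies (b). Parts (i) and (ii) of Theorem 3, proved in Section 3.3, show that (c) implies (a). Assume (b). In this proof, constants may depend on $G$ and on the design.

*Step 1: uniformity in $f$.* Fix a design $P$ as in (b). The maps $f\mapsto n^{\rho/2}(L_nf-f)$ are linear from $\mathcal H_\kappa$ to $L^2(P^{n+1})$, where the last coordinate is the point of evaluation. Each is bounded, by (5) and the boundedness of the prior covariance. Moreover,
$$\|L_nf-f\|_{L^2(P^{n+1})}\le r_n(G,P,f)^{1/2}+r_n(G,P,0)^{1/2},$$
so the maps are pointwise bounded. By the Banach–Steinhaus theorem they are uniformly bounded. Adding back $Z_n$, we obtain
$$\sup_{f\in\mathcal B}r_n(G,P,f)\le Cn^{-\rho}\qquad\text{for all }n\ge1. \tag{10}$$

*Step 2: the minimax constraint.* Under the uniform design, every estimator has worst-case risk at least $cn^{-\rho_*}$ on $\mathcal B$. This classical bound follows from Assouad's lemma (Tsybakov, 2009, Chapter 2), applied to the functions $c2^{-ls}\sum_{k\text{ interior}}\pm\psi_{lk}$ with $2^l\asymp n^{1/(2s+d)}$. So (10) forces $\rho\le\rho_*$.

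*Step 3: a single bad design.* The Gaussian sequence $2^{l(\alpha-d/2)}c_{lk}(G)$, taken over interior indices, lies in $\ell^2$ almost surely. By Fernique's theorem its norm has a finite second moment. Hence
$$\sum_l2^{l(2\alpha-d)}\sum_{k\text{ interior}}\operatorname{Var}c_{lk}(G)<\infty .$$

Fix disjoint open cubes $U_1,U_2,\ldots\subset\mathcal X$. For each $j$, the smallest variance among the indices of level $l$ with $Q_{lk}\subset U_j$ is $o(2^{-2l\alpha})$ as $l\to\infty$. We may therefore choose $Q_j=Q_{l_jk_j}\subset U_j$ with
$$\operatorname{Var}c_{l_jk_j}(G)\le4^{-j/\rho}\,2^{-2l_j\alpha}. \tag{11}$$
Let $P$ have density
$$b+\sum_{j\ge1}2^{-j-1}|Q_j|^{-1/q}1_{Q_j},$$
where $b$ makes the total mass one. The sum has $L^q$ norm at most $1/2$, so $b\in[1/2,1]$ and $P\in\mathcal P_q$. The value $D_j$ of the density on $Q_j$ satisfies
$$c2^{-j}2^{l_jd/q}\le D_j\le C2^{l_jd/q}.$$

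By (10), the hypothesis of Lemma 1 holds for $Q_j$ at some sample size $n_j\le C2^{(j+l_ju)/\rho}$. Combining that lemma with (7) and (11) gives
$$4^{-j/\rho}2^{-2l_j\alpha}\ge c\,2^{l_jv}/n_j\ge c\,2^{-j/\rho}2^{l_j(v-u/\rho)} .$$
Thus $2^{l_j(2\alpha+v-u/\rho)}\le C2^{-j/\rho}\to0$, which requires $\rho(2\alpha+v)<u$. $\square$

### 3.3 Proofs for the Sign Pattern Prior

The first lemma is a form of the width estimate of Kashin (1977) and Garnaev and Gluskin (1984) that also controls the coefficients. Its proof is the standard sorting argument of compressed sensing (Candès et al., 2006).

**Lemma 2.** *There is an absolute integer $C_0$ with the following property. Let $0\le t\le J$ be integers, and put $N=2^J$, $h=2^{J-t}$ and $m=C_0(1+t)h$. There is $\mathbf A\in\{\pm1\}^{N\times m}$ such that every $\mathbf b\in\mathbb R^N$ admits $\mathbf z\in\mathbb R^m$ with*
$$|\mathbf z|_2\le2m^{-1/2}|\mathbf b|_2,\qquad|\mathbf b-\mathbf{Az}|_\infty\le5h^{-1/2}|\mathbf b|_2 .$$
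*If $t=0$, one can also require $\mathbf{Az}=\mathbf b$.*

*Proof.* We use the restricted isometry theorem for sign matrices (Baraniuk et al., 2008; Foucart and Rauhut, 2013, Theorem 9.2). It states that if $m\ge C_0h\log(eN/h)$, then some sign matrix satisfies
$$\tfrac12|\mathbf w|_2\le m^{-1/2}|\mathbf A^\top\mathbf w|_2\le2|\mathbf w|_2$$
for all $\mathbf w$ with at most $h$ nonzero entries. Here $\log(eN/h)\le1+t$. If $t=0$, the inequality holds for all $\mathbf w$, and we take $\mathbf z=\mathbf A^\top(\mathbf{AA}^\top)^{-1}\mathbf b$.

In general, split an arbitrary $\mathbf w$ into blocks $\mathbf w_0,\mathbf w_1,\dots$ of $h$ entries, in decreasing order of magnitude. Then $\sum_{i\ge1}|\mathbf w_i|_2\le h^{-1/2}|\mathbf w|_1$, and
$$|\mathbf w_0|_2\le2m^{-1/2}|\mathbf A^\top\mathbf w|_2+4\sum_{i\ge1}|\mathbf w_i|_2 .$$
Therefore $|\mathbf w|_2\le2m^{-1/2}|\mathbf A^\top\mathbf w|_2+5h^{-1/2}|\mathbf w|_1$. The right side is the support function of the compact convex set
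$$\{\mathbf{Az}+\mathbf e:\ |\mathbf z|_2\le2m^{-1/2},\ |\mathbf e|_\infty\le5h^{-1/2}\}.$$
This set consequently contains the Euclidean unit ball. $\square$

Write $\iota=(l,t,i)$ and $I_\varepsilon=\{\iota:\delta_{lt}>\varepsilon\}$. Let $q'$ be the exponent conjugate to $q$.

**Lemma 3.** *For every $\varepsilon>0$,*
$$|I_\varepsilon|\le C\varepsilon^{-d/s},\qquad\sum_{\iota\notin I_\varepsilon}\|\phi_\iota\|_\infty^2\le C\varepsilon^{2/\rho-d/s}. \tag{12}$$
*Moreover, every $f\in\mathcal B$ admits $g=\sum_{\iota\in I_\varepsilon}z_\iota\phi_\iota$ with*
$$\|f-g\|_{2q'}\le C\varepsilon,\qquad|\mathbf z|_2^2\le C\varepsilon^{2-2/\rho}. \tag{13}$$

*Proof.* For fixed $t$, the condition $\delta_{lt}>\varepsilon$ reads $2^{ls}<2^{t/2}(1+t)^2/\varepsilon$. Summing first over $l$,
$$|I_\varepsilon|\le C\varepsilon^{-d/s}\sum_{t\ge0}2^{-t(1-d/(2s))}(1+t)^{1+2d/s}.$$
The series converges because $s>d/2$. By (9), $\|\phi_\iota\|_\infty\le C\delta_{lt}^{1/\rho}$. The sum in (12) is thus at most
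$$C\sum_{j\ge0}|I_{\varepsilon2^{-j-1}}|\,(\varepsilon2^{-j})^{2/\rho}.$$
This proves (12), since $2/\rho-d/s\ge2$.

Now extend $f$ to $\mathbb R^d$ with bounded Sobolev norm. On $\mathcal X$ we have the uniformly convergent expansion $f=\sum_lf_l$, with $f_l=\sum_kb_{lk}\psi_{lk}$. By (8),
$$|\mathbf b_l|_2=\theta_l2^{-l(s-d/2)},\qquad\sum_l\theta_l^2\le C .$$
Call level $l$ *active* if $\delta_{l,T_l}>\varepsilon$. Only finitely many levels are active, because $\delta_{l,T_l}\asymp2^{-lu/2}(1+T_l)^2$.

*Inactive levels.* We discard these. By (9),
$$\|f_l\|_{2q'}\le C2^{-lv/2}|\mathbf b_l|_2\le C2^{-lu/2}.$$
If $l_1$ is the first inactive level, their total contribution to the error is at most $C2^{-l_1u/2}\le C\delta_{l_1,T_{l_1}}\le C\varepsilon$.

*Active levels.* Let $t=t_l$ be the least $t$ with $\delta_{lt}>\varepsilon$. Lemma 2 gives a vector $\mathbf z_l'$ with
$$|\mathbf z_l'|_2\le C\theta_l\delta_{lt},\qquad|\mathbf b_l-\mathbf A_{lt}\mathbf z'_l|_\infty\le C\delta_{lt}(1+t)^{-2}.$$
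Use $\delta_{lt}^{-1/\rho}\mathbf z_l'$ as the coefficients of $(\phi_{lti})_i$ in $g$. Since $\rho<1$, their squared norm is at most $C\theta_l^2\varepsilon^{2-2/\rho}$. Summing over $l$ gives the second bound in (13).

If $t_l=0$, level $l$ is reproduced exactly. If $t_l=t\ge1$, then
$$\varepsilon<\delta_{lt}\le6\delta_{l,t-1}\le6\varepsilon,$$
so the uniform error at this level is at most $C\varepsilon(1+t)^{-2}$. For each fixed $t$, only a bounded number of levels satisfy $\varepsilon<\delta_{lt}\le6\varepsilon$. The errors of all active levels therefore sum to at most $C\varepsilon\sum_t(1+t)^{-2}$. $\square$

The next lemma turns these estimates into a risk bound for an arbitrary design. It uses a leave-one-out argument of the kind in Mourtada and Rosasco (2022).

**Lemma 4.** *Let $G=\sum_\iota\xi_\iota\phi_\iota$ be any Gaussian prior with independent standard normal coefficients and $\sup_x\sum_\iota\phi_\iota(x)^2\le B$. Put $\Gamma=1+B/\sigma^2$. For every design $P$, continuous $f$, finite index set $I$ and $g=\sum_{\iota\in I}z_\iota\phi_\iota$,*
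$$R_n(G,P,f)\le2\Gamma^2\Big[\|f-g\|_P^2+\frac{\sigma^2(|\mathbf z|_2^2+|I|)}{n}+\sum_{\iota\notin I}\|\phi_\iota\|_P^2\Big].$$

*Proof.* Put $N=n+1$ and draw a further input $x_N\sim P$. Let $b=(f-L_nf)(x_N)$, and let $w\le B$ be the posterior variance at $x_N$ given the first $n$ observations. By (6), the variance of $\hat f(x_N)$ given the inputs is at most $w$. Hence $R_n\le\mathbb E(b^2+2w)$.

Form $\mathbf f$ and $\mathbf K$ from all $N$ inputs, and let $\mathbf M=\sigma^2(\mathbf K+\sigma^2\mathbf I)^{-1}$. Block inversion gives
$$M_{NN}=\frac{\sigma^2}{\sigma^2+w},\qquad(\mathbf{Mf})_N=M_{NN}\,b .$$
Thus $b^2\le\Gamma^2(\mathbf{Mf})_N^2$ and $w\le\Gamma\sigma^2(1-M_{NN})$.

We have $\mathbf M^2\preceq\mathbf M$ and $\|g\|_{\mathbb H}\le|\mathbf z|_2$. By exchangeability of the inputs and the formula for the minimum in (4),
$$\mathbb E(\mathbf{Mf})_N^2\le\frac{\mathbb E\,\mathbf f^\top\mathbf{Mf}}N\le\|f-g\|_P^2+\frac{\sigma^2|\mathbf z|_2^2}{N}.$$

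Finally, $\mathbf K$ is the sum of a matrix of rank at most $|I|$ and the covariance matrix $\mathbf K'$ of the terms outside $I$. By Weyl's inequalities,
$$\operatorname{tr}(\mathbf I-\mathbf M)\le\sum_j\min\{1,\lambda_j(\mathbf K)/\sigma^2\}\le|I|+\sigma^{-2}\operatorname{tr}\mathbf K' .$$
Exchangeability gives $\sigma^2\mathbb E(1-M_{NN})\le\sigma^2|I|/N+\sum_{\iota\notin I}\|\phi_\iota\|_P^2$. Combining the bounds proves the lemma. $\square$

**Proof of Theorem 3.** (i) The level $l$ part of (3) is $G_l=\sum_kX_{lk}\psi_{lk}$, where each $X_{lk}$ is centered normal with variance
$$\tau_l=\sum_{t\le T_l}m_{lt}\delta_{lt}^{2/\rho}\le C2^{l(d-2s/\rho)}\sum_{t\le T_l}2^{t(1/\rho-1)}(1+t)^{1+4/\rho}.$$
The last sum is at most a constant times its final term, so
$$\tau_l\le C2^{l(v-u/\rho)}(1+l)^{1+4/\rho}. \tag{14}$$
The Gaussian maximal inequality and (9) give $\mathbb E\|G_l\|_\infty\le C\sqrt{(1+l)\tau_l}$. This is summable because $u/\rho>v$, so (3) converges uniformly almost surely. By (8), $\mathbb E\|G_l\|_{H^\alpha}^2\le C2^{2l\alpha}\tau_l$. This decays geometrically when $\rho(2\alpha+v)<u$.

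(ii) Put $\varepsilon=n^{-\rho/2}$. For $P\in\mathcal P_q$, Hölder's inequality gives $\|f-g\|_P^2\le2\|f-g\|_{2q'}^2$. When $q=1$ the right side is a uniform norm, so the bound holds for every measure.

Apply Lemma 4 with $I=I_\varepsilon$, the function $g$ of Lemma 3, and $B=C\sum_l\tau_l$. Since $1/n=\varepsilon^{2/\rho}$,
$$R_n\le C(\varepsilon^2+\varepsilon^{2/\rho-d/s})\le Cn^{-\rho}.$$
The same argument applies to $G^{(n)}_{q,\rho}$, since $g$ uses only indices in $I_\varepsilon$.

(iii) Every level present in $G^{(n)}_{q,\rho}$ satisfies $2^{lu/2}\le C(1+l)^2n^{\rho/2}$. Hence $l\le C\log n$ and $2^l\le Cn^{\rho/u}(\log n)^C$. Conditioning reduces the covariance, so $S_n^\alpha$ is at most the prior second moment of the $H^\alpha$ norm. That moment is at most $C\sum_l2^{2l\alpha}\tau_l$, summed over the levels present, and (14) gives the claim. $\square$

**Proof of Theorem 4.** Here $q=1$ and $2/\rho=2+d/s$. Write $G=G_{1,\rho_*}$, and obtain $G'$ from $G$ by replacing each $\delta_{lt}$ with $\min(\delta_{lt},\varepsilon)$.

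For $a\ge a'>0$, the $\mathcal N(0,a^2)$ density is at least $a'/a$ times the $\mathcal N(0,a'^2)$ density. Also, by (12),
$$\sum_{\iota\in I_\varepsilon}\log(\delta_{lt}/\varepsilon)=\int_\varepsilon^\infty|I_x|\,\frac{dx}x\le C\varepsilon^{-d/s}.$$
Hence, for every Borel set $E$,
$$\mathbb P(G\in E)\ge\exp(-C\varepsilon^{-d/s})\,\mathbb P(G'\in E). \tag{15}$$

We now bound the small ball probability of $G'$ coefficient by coefficient, as in Stolz (1996). For any fixed $\gamma\in(0,2)$, its level $l$ coefficients $X'_{lk}$ have variance
$$\tau_l'\le\varepsilon^{2/\rho-\gamma}\sum_tm_{lt}\delta_{lt}^\gamma\le C\varepsilon^2(\varepsilon2^{ls})^{d/s-\gamma}.$$
Fix $0<\eta<\min(d/s,\,2-d/s)$ and put $\omega_l=\max\{\varepsilon2^{ls},(\varepsilon2^{ls})^{-1}\}$. The choices $\gamma=d/s\pm\eta$ give $\tau_l'\le C\varepsilon^2\omega_l^{-\eta}$. For a standard normal $\xi$, it follows that
$$\mathbb P\big(|X'_{lk}|\le\varepsilon\omega_l^{-\eta/4}\big)\ge\mathbb P\big(|\xi|\le c\,\omega_l^{\eta/4}\big)\ge\exp(-C\omega_l^{-2d/s}).$$

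By the inequality of Šidák (1967), the probability that centered jointly Gaussian variables all lie in given symmetric intervals is at least the product of the individual probabilities. We have $N_l\le C\varepsilon^{-d/s}\omega_l^{d/s}$, and for every $a>0$ the sum $\sum_l\omega_l^{-a}$ is bounded uniformly in $\varepsilon$. So all the coefficient bounds hold together with probability at least $\exp(-C\varepsilon^{-d/s})$. On that event, $\|G'\|_\infty\le C\varepsilon$ by (9). With (15),
$$\mathbb P(\|G\|_\infty\le C\varepsilon)\ge\exp(-C\varepsilon^{-d/s}).$$

Take $g$ from Lemma 3, so that $\|f-g\|_\infty\le C\varepsilon$ and $|\mathbf z|_2^2\le C\varepsilon^{-d/s}$. For a symmetric set $E$, the Cameron–Martin formula gives
$$\mathbb P(G-g\in E)\ge e^{-|\mathbf z|_2^2/2}\,\mathbb P(G\in E).$$
Thus $\mathbb P(\|G-f\|_\infty\le C\varepsilon)\ge\exp(-C\varepsilon^{-d/s})$. Rescaling $\varepsilon$ finishes the proof. $\square$

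### 3.4 Proofs of the Propositions

**Proof of Proposition 1.** The Matérn prior has paths in $H^\alpha$ for every $\alpha<\beta$, and its RKHS is $H^{\beta+d/2}$ up to equivalence of norms (see van der Vaart and van Zanten, 2011). Theorem 1 gives $\rho\le(2s-d)/(2\beta)$.

Next take $2^l\asymp n^{1/(2\beta+d)}$ and an interior $g=\psi_{lk}$ in (7). With constants depending on $G$, we have $\|g\|_{\mathbb H}^2\le C2^{2l\beta}$ and hence $V_n(c_{lk})\ge c2^{-2l\beta}$. Under the uniform design, Bessel's inequality then gives, for large $n$,
$$R_n\ge2^{-ld}\sum_{k\text{ interior}}V_n(c_{lk})\ge cn^{-2\beta/(2\beta+d)}.$$
This exponent is less than $\rho_*$ if $\beta<s$. If $\beta\ge s$, then $(2s-d)/(2\beta)\le1-d/(2s)<\rho_*$. $\square$

**Proof of Proposition 2.** Let $(\lambda_i,e_i)$ be the eigenpairs of $\mathscr K$ on $L^2(P)$ with $\lambda_i>0$, in decreasing order. The functions $\sqrt{\lambda_i}e_i$ have versions that are orthonormal in $\mathcal H_\kappa$. Any function orthogonal to all of them vanishes $P$-almost everywhere (Steinwart and Scovel, 2012).

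The number $\sqrt{\lambda_{m+1}}$ is the smallest worst-case $L^2(P)$ error in approximating $\mathcal B$ by a subspace of dimension $m$. Lemma 3 with $q=1$ therefore gives $\lambda_{m+1}\le Cm^{-2s/d}$, uniformly in $P$.

Put $w_i=1/(i\log^2(1+i))$ and $\nu=\sum_i\sqrt{w_i}\,\xi_ie_i$. Then
$$G_P=\mathscr K^{1/2}\nu=\sum_i\sqrt{w_i\lambda_i}\,\xi_ie_i,\qquad\mathbb E\|G_P\|_{\mathcal H_\kappa}^2\le\sum_iw_i<\infty .$$
Given $f\in\mathcal B$, let $g$ be its projection onto the first $m$ eigenfunctions. Then $\|f-g\|_P^2\le\lambda_{m+1}$, and the coefficients of $g$ in the series for $G_P$ satisfy $|\mathbf z|_2^2\le1/w_m$. Lemma 4, with $B=w_1\sup_x\kappa(x,x)$, gives
$$R_n\le C\big(m^{-2s/d}+n^{-1}m\log^2(1+m)\big).$$
Take $m=\lceil(n/\log^2n)^{d/(2s+d)}\rceil$. $\square$

## 4 Conclusions

For Sobolev kernels, we have found the exact limit of IGP priors that are fixed in advance. Over all designs, no choice of power, base measure or driving process reaches the exponent $1-d/(2s)$, and for Matérn kernels every smaller exponent is reached. A fixed Gaussian prior can be minimax for all designs, but its paths must miss the RKHS by $d^2/(4s)$ derivatives. Building the IGP from the true design reduces the loss to at most a logarithmic factor.

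Two questions remain. The first is whether the finite-sample IGP, which uses the empirical measure in place of the design, can match Proposition 2 with a driving process that does not depend on the design. The second is what replaces the threshold (2) for kernels whose RKHS contains no localized functions.
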